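# Cut sharing for multistage stochastic linear programs with arbitrary interstage dependency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition algorithms for multistage stochastic linear programs can share cuts among scenarios when the right-hand sides follow a linear lag model or one of a few related models. We show that no such model is needed if a tolerance $\varepsilon$ is allowed. Let the right-hand sides be arbitrary functions of the history of finitely supported independent innovations, and let the dual multipliers be bounded. Each cut can then be stored as a recursively computed list of sampled terms, whose length is proportional to $\varepsilon^{-2}$, quadratic in the horizon and in a bound on the data, and logarithmic in the number of scenarios. With high probability, the recalled cut is valid under every scenario and at most $\varepsilon$ below the exactly shared cut. The method extends to dependent costs and constraint matrices at all stages, where the shared cut carries a penalty for dual infeasibility. For right-hand-side dependency we also prove lower bounds. The smallest exact closed form that serves all programs has the size of a Hankel rank. For nonlinear lag-one models with $d$ bounded states, $k$ bounded derivatives and a fixed horizon, size $\varepsilon^{-2d/(d+2k)}$ suffices up to a logarithmic factor, and this exponent is optimal.

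*Keywords:* Stochastic programming; Decomposition algorithms; Cut sharing; Interstage dependency; Nonlinear time series

## 1. Introduction

Nested decomposition (Birge [3]) solves a $T$-stage stochastic linear program (SLP-T) by bounding its recourse functions from below with cuts. Sampling-based versions, such as that of Pereira and Pinto [20], seldom visit a node of the scenario tree twice. They therefore rely on using a cut computed under one scenario under all the others.

Infanger and Morton [16] showed how to do this when the right-hand side (RHS) follows a linear lag model. The cut intercept is then a constant plus a closed form correction term, whose coefficients obey a recursion. They observed that the argument fails beyond three stages for the model $b_t=f_t(b_{t-1})+\eta_t$. They could allow dependent transition matrices only through the third stage, and left dependent costs and structural matrices untreated.

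Later work has added particular models. De Queiroz and Morton [7] treat aggregated forecasts, and Shapiro et al. [23] use multiplicative errors. Guigues [14] treats certain convex models and identifies the lags that must be kept. Füllner and Rebennack [11] obtain nonlinear cuts for log-linear autoregressions, and Downward et al. [8] use concavity to handle dependent costs. A general process is usually replaced by a Markov chain [17,25], in which case the cuts are valid for the chain, or the cuts are estimated by regression [24]. The nonconvex cuts of [1,26] can be applied to an enlarged state, but they control the change of the recourse function through a worst-case Lipschitz or penalty constant. See [12] for a survey.

The purpose of this paper is to remove the restriction on the dependency model. Our main result, Theorem 4, applies to every RHS process driven by finitely many outcomes per stage, provided the multipliers are bounded. It recalls each cut to within $\varepsilon$, under all scenarios at once and with high probability, from
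$$O\big(T^2\Lambda^2\varepsilon^{-2}\log(|\Omega_{T-1}|/\delta)\big)$$
sampled terms and the closed form of a reference model. Here $\Omega_{T-1}$ is the set of stage $T-1$ scenarios, $\delta$ is the failure probability per cut, and $\Lambda$ measures the distance from the reference model, which may be taken to be zero. When $\Lambda=0$ no terms are sampled, and we recover the theorems of [16]. We also give a faster rate for smooth lag-one models, an extension to dependency in all the data, and lower bounds. The results concern the storage and recall of cuts. We do not bound the number of cuts that an algorithm needs.

Several of the tools are classical. The rank in Section 4 comes from the realization theory of Carlyle and Paz [6] and Fliess [9]. Replacing an average by a sample is Maurey's method [21], and its uniform version is an approximation of a zonoid by a zonotope [5]. Sampling only the residual of a grid approximation appears in Makovoz [18] and in Heinrich and Sindambiwe [15]. The reference model of Section 5.3 resembles the pruned expansions of [2], and the use of variable bounds to repair dual infeasibility is found in Neumaier and Shcherbina [19]. To our knowledge, the resulting sharing formulas and the lower bounds are new.

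Section 2 states the problem and Section 3 reviews cut generation. Section 4 treats exact sharing, and Section 5 treats arbitrary RHS dependency. Section 6 allows all the data to be dependent. Section 7 contains the lower bounds, and Section 8 is a summary.

## 2. Problem statement

Let $T\ge3$, and let $\sigma_2,\dots,\sigma_T$ be independent innovations. The innovation $\sigma_t$ takes the value $\sigma$ in a finite set $\Sigma_t$ with probability $p_t^\sigma>0$. Put $K=\max_t|\Sigma_t|$. The stage $t$ scenarios form the set $\Omega_t=\Sigma_2\times\dots\times\Sigma_t$, with $\Omega_1$ a singleton, and the descendents of $\omega$ are written $\omega\sigma$. The data $(b_t,c_t,B_t,A_t)$ are arbitrary functions on $\Omega_t$, and $b_t$ has $m_t$ entries.

Every finite scenario tree can be put in this form. Cut $[0,1]$ at all cumulative conditional probabilities of stage $t$, and let $\sigma_t$ be the piece that contains a uniform variable. This may enlarge $\Sigma_t$ considerably, but $K$ pieces suffice if all the probabilities are multiples of $1/K$.

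The program is
$$\text{(SLP-T)}\qquad \min\{c_1x_1+Q_1(x_1):A_1x_1=b_1,\ x_1\ge0\},$$
where $Q_T=0$ and
$$Q_{t-1}(x,\omega)=\sum_{\sigma}p_t^\sigma\min_{x'\ge0}\big\{c_t(\omega\sigma)x'+Q_t(x',\omega\sigma):A_t(\omega\sigma)x'=b_t(\omega\sigma)+B_t(\omega\sigma)x\big\}.$$
A decision is *attainable* under $\omega$ if it ends a feasible sequence of decisions along $\omega$. As in [16], we assume relatively complete recourse and bounded feasible regions. Thus every attainable stage $t$ decision satisfies $x_t\le u_t$ for a fixed vector $u_t$. Except in Section 6, we also assume that
$$(c_t,B_t,A_t)\ \text{depends on }\sigma_t\text{ only}.\tag{1}$$
For functions on a set of scenarios, $\|\cdot\|$ denotes the maximum norm.

## 3. Cut generation for SLP-T

A stage $t$ cut $\theta\ge Gx+g(\omega)$ is *valid* under $\omega$ if its right side is at most $Q_t(x,\omega)$ for all attainable $x$. Each stage $t<T$ starts with an initial cut, which has $G=0$ and a constant lower bound as its intercept.

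To generate a stage $t$ cut, the algorithm solves the descendents of one scenario, with $Q_{t+1}$ replaced by the current stage $t+1$ cuts $(G_l,g_l)$. Descendent $\sigma$ returns multipliers $\pi^\sigma$ for its structural rows and a probability vector $\alpha^\sigma$ on the cuts, and these satisfy
$$\pi^\sigma A_{t+1}^\sigma-\sum_l\alpha_l^\sigma G_l\le c_{t+1}^\sigma.\tag{2}$$
Writing $p^\sigma$ for $p_{t+1}^\sigma$, we define the new cut by
$$G=\sum_\sigma p^\sigma\pi^\sigma B_{t+1}^\sigma,\qquad g(\omega)=\sum_\sigma p^\sigma\Big[\pi^\sigma b_{t+1}(\omega\sigma)+\sum_l\alpha_l^\sigma g_l(\omega\sigma)\Big].\tag{3}$$
Sums over $l$ are absent when $t=T-1$. We call $g$ the *exact intercept*.

Condition (2) involves no intercepts. It therefore still holds, and (3) still defines $g$, when the subproblems are solved with approximations in place of the $g_l$. The following consequence of weak duality is from [16]. It is also a special case of Theorem 7(i).

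**Proposition 1.** *Under (1), every cut defined by (2) and (3) is valid under every scenario of its stage.*

Evaluating (3) directly requires a pass through the whole subtree of $\omega$. A *closed form of size $q$ and loss $\varepsilon$* at stage $t$ is a map $\varphi:\Omega_t\to\mathbb R^q$, common to all cuts, such that every exact intercept $g$ admits a number $g^{\rm ind}$ and a row vector $D$ with
$$g-\varepsilon\le g^{\rm ind}+D\varphi\le g\quad\text{on }\Omega_t .$$
The lag-one theorem of [16] gives size $m_t$ and loss zero. Stage 1 has only one scenario and needs no sharing, so from now on $2\le t\le T-1$.

## 4. Exact cut sharing under RHS dependency

A stage $t$ *probe* is a tuple $a=(\sigma_{t+1},\dots,\sigma_s;i)$ with $t<s\le T$ and $1\le i\le m_s$. It reads one entry of the RHS along one continuation:
$$b_a(\omega)=b_{s,i}(\omega\sigma_{t+1}\cdots\sigma_s).$$
Let $\mathcal P_t$ be the set of these probes, and let $P_a$ be the probability of the continuation. Prefixing $\sigma$ to $a\in\mathcal P_{t+1}$ gives $\sigma a\in\mathcal P_t$, and $b_{\sigma a}(\omega)=b_a(\omega\sigma)$. Let $W_t$ be the span of the constant function and all the $b_a$. We call $r_t=\dim W_t-1$ the *Hankel rank* of the process at stage $t$.

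A *realization* of $b$ is a sequence of maps $\varphi_t:\Omega_t\to\mathbb R^{q_t}$, with $q_T=0$, such that
$$b_{t+1}(\omega\sigma)=R_t^\sigma\varphi_t(\omega)+\eta_{t+1}^\sigma,\qquad \varphi_{t+1}(\omega\sigma)=S_t^\sigma\varphi_t(\omega)+\zeta_{t+1}^\sigma,\tag{4}$$
where the coefficients do not depend on $\omega$. Given a realization, we attach to each cut
$$D=\sum_\sigma p^\sigma\Big[\pi^\sigma R_t^\sigma+\sum_l\alpha_l^\sigma D_lS_t^\sigma\Big],\qquad g^{\rm ind}=\sum_\sigma p^\sigma\Big[\pi^\sigma\eta_{t+1}^\sigma+\sum_l\alpha_l^\sigma\big(g_l^{\rm ind}+D_l\zeta_{t+1}^\sigma\big)\Big].\tag{5}$$
An initial cut has $D=0$, and $g^{\rm ind}$ is its constant intercept.

**Theorem 2.** *(i) Under (4), the function defined by (3) is $g=g^{\rm ind}+D\varphi_t$.*

*(ii) Every process has a realization with $q_t=r_t$ for all $t$.*

**Proof.** For (i), substitute (4) and the inductive hypothesis $g_l=g_l^{\rm ind}+D_l\varphi_{t+1}$ into (3).

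For (ii), choose $\varphi_t$ so that its entries and the constant function form a basis of $W_t$. For fixed $\sigma$, each entry of $b_{t+1}(\omega\sigma)$ is a stage $t$ probe. The map $v\mapsto v(\cdot\,\sigma)$ sends $b_a$ to $b_{\sigma a}$, and so it sends $W_{t+1}$ into $W_t$. Expanding in the basis gives (4). □

Part (i) is the argument of [16] in state space form. Their lag-one model has $\varphi_t=b_t$. For their higher order models, $\varphi_t$ lists the contributions of stages up to $t$ to each later lag equation. As a further example, let
$$z_t=\Phi_tz_{t-1}+\zeta_t(\sigma_t),\qquad b_t=R_t(\sigma_t)b_{t-1}+\sum_{j=1}^J\eta_{t,j}(\sigma_t)\exp(\lambda_{t,j}z_t).$$
The vector $b_t$ and the numbers $\exp(\lambda_{s,j}\Phi_s\cdots\Phi_{t+1}z_t)$, $s>t$, form a realization, so $r_t\le m_t+J(T-t)$. This covers multiplicative errors, log-linear models, and autoregressions with stochastic volatility.

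Theorem 9 will show that $r_t$ cannot be reduced and that it can be as large as $|\Omega_t|-1$. A short closed form for every process must therefore allow some loss.

## 5. Cut sharing under arbitrary RHS dependency

Let $b$ be any process. Choose a *reference process* $b^\circ$ with a realization $\varphi_t$ of dimension $q_t$. The choice $b^\circ=0$, $q_t=0$ is always available. For $s\ge3$, assume the componentwise bounds
$$|b_s-b_s^\circ|\le\beta_s,\qquad|\pi|\le M_s\ \text{ for all stage }s\text{ multipliers used},\tag{6}$$
and put
$$\Lambda_t=\sum_{s>t}M_s\beta_s,\qquad\Lambda=\Lambda_2 .$$
No multiplier bound is needed for a row with $\beta_{s,i}=0$. The bound $M_{s,i}$ holds for optimal multipliers if row $i$ may be violated in either direction at that unit cost.

For a probe ending in row $i$ of stage $s$, let $f_a=(b_a-b_a^\circ)/\beta_{s,i}$, with $f_a=0$ if $\beta_{s,i}=0$. Then $\|f_a\|\le1$.

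### 5.1. Illustration: The SLP-3 case

Let $T=3$ and $b^\circ=0$. Draw a probe $a=(\sigma;i)$ with probability $p^\sigma M_{3,i}\beta_{3,i}/\Lambda$, and give it the weight $w=\pi_i^\sigma/M_{3,i}$. Then (3) says that $g(\omega)=\Lambda E[wf_a(\omega)]$ for every $\omega$, so a sample of pairs $(a,w)$ can stand in for $g$. The next lemma shows that a small sample serves all scenarios. It also shows that one sample of probes serves all cuts if the weights are refitted.

**Lemma 3.** *Let $\Omega$ and $I$ be finite sets, let $f_a:\Omega\to[-1,1]$ for $a\in I$, and let $a_1,\dots,a_N$ be independent draws from a distribution $\mu$ on $I$. Let $\ell\ge\ln(2|\Omega|/\delta)$ and $\gamma=3(2\ell/N)^{1/2}$.*

*(i) For each fixed $w\in[-1,1]^I$, with probability at least $1-\delta$,*
$$\Big\|\sum_a\mu_aw_af_a-\frac1N\sum_jw_{a_j}f_{a_j}\Big\|\le\gamma .$$

*(ii) With probability at least $1-\delta$, every $w\in[-1,1]^I$ admits $w'\in[-1,1]^N$ with*
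$$\Big\|\sum_a\mu_aw_af_a-\frac1N\sum_jw_j'f_{a_j}\Big\|\le\gamma .$$

**Proof.** By Hoeffding's inequality, the error in (i) at a given $\omega$ exceeds $\gamma/3$ with probability at most $2e^{-\ell}$. Sum this over $\omega$.

For (ii), let $\nu$ range over the unit $\ell_1$-ball of $\mathbb R^\Omega$. By the minimax theorem, the least error over $w'$ equals
$$\max_\nu\Big[\sum_a\mu_aw_a\,\nu f_a-\frac1N\sum_j|\nu f_{a_j}|\Big].$$
For every $w$, this is at most
$$\Delta=\max_\nu\Big[\sum_a\mu_a|\nu f_a|-\frac1N\sum_j|\nu f_{a_j}|\Big].$$
Let $\chi_j$ be independent random signs. Symmetrization, the contraction principle and the sub-Gaussian maximal inequality (see [4]) give, in turn,
$$E\Delta\le2E\max_\nu\frac1N\sum_j\chi_j|\nu f_{a_j}|\le2E\Big\|\frac1N\sum_j\chi_jf_{a_j}\Big\|\le2(2\ell/N)^{1/2}.$$
Changing one draw changes $\Delta$ by at most $1/N$. By the bounded differences inequality, $\Delta\le E\Delta+(\ell/2N)^{1/2}\le\gamma$ with probability at least $1-e^{-\ell}$. □

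### 5.2. The SLP-T case

With more stages, the sample for a new cut must be built from the samples of the next stage without growing. The multipliers also depend on earlier sampling errors.

Apply (5) to the reference process. By Theorem 2(i), the exact intercept is $g=g^{\rm ind}+D\varphi_t+\rho$, where $\rho=0$ for initial cuts and otherwise
$$\rho(\omega)=\sum_\sigma p^\sigma\Big[\pi^\sigma(b_{t+1}-b_{t+1}^\circ)(\omega\sigma)+\sum_l\alpha_l^\sigma\rho_l(\omega\sigma)\Big].\tag{7}$$
Fix $0<\delta<1$, and put $\ell=\ln(2|\Omega_{T-1}|/\delta)$ and $\gamma=3(2\ell/N)^{1/2}$. Each cut stores $g^{\rm ind}$, $D$ and $N$ *terms* $(a_j,w_j)$ with $|w_j|\le1$. Its intercept is recalled as
$$\hat g=g^{\rm ind}+D\varphi_t+\hat\rho-\kappa_t,\qquad\hat\rho=\frac{\Lambda_t}N\sum_{j=1}^Nw_jf_{a_j},\qquad\kappa_t=\gamma\sum_{s=t}^{T-1}\Lambda_s .\tag{8}$$
Initial cuts have zero weights. If $\Lambda_t=0$, no terms are stored and $\hat\rho=\kappa_t=0$.

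For a new cut, let $\tilde\rho$ be the right side of (7) with $\hat\rho_l$ in place of $\rho_l$. A term for this cut is drawn as in Fig. 1.

> **step 1** draw $\sigma$ with probability $p^\sigma$;
>
> **step 2** choose one of the following:
>
> - for each row $i$, with probability $M_{t+1,i}\beta_{t+1,i}/\Lambda_t$, return the probe $(\sigma;i)$ with weight $\pi_i^\sigma/M_{t+1,i}$;
> - with probability $\Lambda_{t+1}/\Lambda_t$, draw a stage $t+1$ cut $l$ from $\alpha^\sigma$, draw one of its $N$ terms $(a,w)$ uniformly, and return $(\sigma a,w)$.

Fig. 1. Drawing a term for a new stage $t$ cut.

The probabilities in step 2 sum to one. Since $f_{\sigma a}(\omega)=f_a(\omega\sigma)$, the returned term satisfies
$$\Lambda_t\,E[wf_a(\omega)]=\tilde\rho(\omega)\quad\text{for all }\omega\in\Omega_t.\tag{9}$$

**Theorem 4.** *Assume (1) and (6). Let $\varepsilon>0$ and $N\ge72(T\Lambda/\varepsilon)^2\ell$.*

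*(i) Let the terms of each new cut be $N$ independent draws from Fig. 1. The multipliers may depend in any way on earlier draws. Then, for every $L$, with probability at least $1-L\delta$ the first $L$ cuts all satisfy*
$$g(\omega)-\varepsilon\le\hat g(\omega)\le g(\omega)\quad\text{for every scenario }\omega\text{ of their stage}.\tag{10}$$

*(ii) There are $N$ probes for each stage, determined by $b$, $b^\circ$ and the bounds (6), with the following property. If every cut uses these probes, with weights in $[-1,1]$ that minimize $\|\hat\rho-\tilde\rho\|$, then every cut satisfies (10).*

*A cut that satisfies (10) is valid under every scenario.*

**Proof.** We may assume that $\Lambda>0$. Suppose that each generated cut satisfies
$$\|\hat\rho-\tilde\rho\|\le\gamma\Lambda_t .\tag{11}$$
We show by backward induction that $\|\hat\rho-\rho\|\le\kappa_t$. This is trivial for initial cuts. For any other cut, $\tilde\rho-\rho$ is a convex combination of the functions $(\hat\rho_l-\rho_l)(\cdot\,\sigma)$, or zero if $t=T-1$. Its norm is therefore at most $\kappa_{t+1}$, where $\kappa_T=0$. Adding (11) completes the induction.

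By (8), it follows that $g-2\kappa_t\le\hat g\le g$. The choice of $N$ gives $\gamma\le\varepsilon/(2T\Lambda)$, so $2\kappa_t\le\varepsilon$. This proves (10), and validity follows from Proposition 1. It remains to establish (11).

For (i), condition on everything that precedes the draws for a given cut, including its multipliers. The draws are then independent and identically distributed. By (9) and Lemma 3(i), with the possible terms as the index set, (11) fails with probability at most $\delta$. Sum over the $L$ cuts.

For (ii), choose the probes for $t=T-1,\dots,2$ in turn. Once all stage $t+1$ cuts have the same probes, the distribution $\mu$ of the probe returned by Fig. 1 does not depend on the multipliers. By (9), every stage $t$ cut then has
$$\tilde\rho=\Lambda_t\sum_a\mu_a\bar w_af_a,\qquad\bar w_a=E[w\mid a]\in[-1,1].$$
Lemma 3(ii) supplies $N$ probes for which all such functions can be fitted as in (11). □

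Under (i), generating a cut takes the recursion (5) and $N$ draws, in addition to the usual subproblem solutions. Each term consists of one weight and at most $T$ indices. Recalling a cut takes $\varphi_t(\omega)$ and $N$ entries of $b-b^\circ$. No subtree is enumerated, and $\ell\le T\ln K+\ln(2/\delta)$.

Since $\hat g_l\le g_l$, the recalled cut under the generating scenario is at most $\varepsilon$ below the ordinary Benders cut computed there. First stage intercepts are computed from (3) with $\hat g_l$ in place of $g_l$, and they inherit (10). If $b$ has a known realization, the choice $b^\circ=b$ gives $\Lambda=0$ and $\hat g=g$.

Part (ii) is a closed form in the sense of Section 3. Its weights solve a linear program with $2|\Omega_t|$ approximation constraints, so part (i) is the version suited to large trees. If the coefficients need not be computed recursively, the factor $T^2$ can be dropped.

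**Corollary 5.** *Assume (1) and (6). For every $\varepsilon>0$, stage $t$ has a closed form of loss $\varepsilon$ and size at most*
$$q_t+\big\lceil72(\Lambda_t/\varepsilon)^2\ln(4|\Omega_t|)\big\rceil .$$

**Proof.** Assume $\Lambda_t>0$. Unrolling (7) gives $\rho=\sum_aP_a\bar\pi_a(b_a-b_a^\circ)$. For a probe ending in row $i$ of stage $s$, the number $\bar\pi_a$ is a convex combination of multipliers of that row and zero. Hence $\rho=\Lambda_t\sum_a\mu_aw_af_a$ with $|w_a|\le1$ and the fixed distribution $\mu_a=P_aM_{s,i}\beta_{s,i}/\Lambda_t$. Apply Lemma 3(ii) with $\delta=1/2$ and $\ell=\ln(4|\Omega_t|)$, and lower the fitted function by $\gamma\Lambda_t\le\varepsilon/2$. □

### 5.3. Nonlinear lag-one models

Suppose that the RHS consists of entries that depend on $\sigma_t$ only and of a vector
$$z_t=F_t(z_{t-1},\sigma_t)\in[-2,2]^d,\tag{12}$$
with $z_1$ given. Assume that each $F_t(\cdot,\sigma)$ is $k\ge1$ times continuously differentiable on $\mathbb R^d$, and that its derivatives of orders $1,\dots,k$ have norm at most $H$. Scale the costs so that the multipliers of the rows containing $z_t$ are bounded by one.

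**Theorem 6.** *Assume (1) and the model (12), with these bounds. For $0<\varepsilon\le1$, there is a reference process for which Theorem 4 holds with*
$$q_t+N\le C\big(T^4\ell/\varepsilon^2\big)^{d/(d+2k)} .$$
*The constant $C$ depends only on $d,k,H,T$. If the first derivatives have norm at most $\vartheta<1$, it depends only on $d,k,H,\vartheta$.*

**Proof.** Let $C$ denote varying constants with the stated dependence, and fix $0<h\le1$. Put $y_1=z_1$. Let $y_t$ be a point of $h\mathbb Z^d$ nearest to $F_t(y_{t-1},\sigma_t)$, with ties broken by a fixed rule, and let $v_t=F_t(y_{t-1},\sigma_t)-y_t$. For $0\le\tau\le1$, define
$$Z_1(\tau)=z_1,\qquad Z_t(\tau)=F_t(Z_{t-1}(\tau),\sigma_t)-(1-\tau)v_t .$$
By induction, $Z_t(0)=y_t$ and $Z_t(1)=z_t$.

The chain rule gives $Z_t'=F_t'Z_{t-1}'+v_t$. For $2\le j\le k$, it expresses $Z_t^{(j)}$ as $F_t'Z_{t-1}^{(j)}$ plus a fixed number of terms
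$$F_t^{(i)}\big[Z_{t-1}^{(j_1)},\dots,Z_{t-1}^{(j_i)}\big],\qquad i\ge2,\quad j_1+\dots+j_i=j .\tag{13}$$
Since $|v_t|\le h\sqrt d$, induction on $j$ yields
$$|Z_t^{(j)}|\le|F_t'|\,|Z_{t-1}^{(j)}|+Ch^j,\qquad\text{and hence}\qquad|Z_t^{(j)}|\le Ch^j .$$
In the contractive case, the last step sums a geometric series and is uniform in $t$. By Taylor's theorem, the process
$$z_t^\circ=\sum_{j<k}Z_t^{(j)}(0)/j!$$
satisfies $|z_t-z_t^\circ|\le Ch^k$. Moreover $|y_t-z_t|\le Ch$, so $y_t$ lies in a fixed set of at most $Ch^{-d}$ lattice points.

Give the entries of $Z_t^{(j)}(0)$, $1\le j<k$, the weight $j$. Let $\varphi_t$ list the products of an indicator $1\{y_t=y\}$ with a monomial in these entries of total weight less than $k$, including the constant monomial. Then $q_t\le Ch^{-d}$.

Fixing $y_{t-1}$ and $\sigma_t$ fixes $y_t$, $v_t$ and the derivatives of $F_t$ at $y_{t-1}$. By (13), an entry of weight $j$ at stage $t$ is then a polynomial of weight at most $j$ in the stage $t-1$ entries. Thus, for fixed $\sigma_t$, both $\varphi_t$ and $z_t^\circ$ are linear in $\varphi_{t-1}$, which is (4).

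Let $b^\circ$ be $b$ with $z^\circ$ in place of $z$. Then $\Lambda\le CTh^k$, and we can take
$$q_t+N\le Ch^{-d}+CT^4\ell h^{2k}/\varepsilon^2 .$$
The choice $h^{d+2k}=\varepsilon^2/(T^4\ell)$ completes the proof. □

The reference process alone would give the exponent $d/k$ in $1/\varepsilon$, and sampling alone would give the exponent 2. The exponent $2d/(d+2k)$ is smaller than both in every dimension.

## 6. Cut sharing under dependency of $c_t$, $B_t$ and $A_t$

We now drop (1). Multipliers computed at the descendents of a scenario $\omega^*$ satisfy (2) there, but they need not satisfy it elsewhere. We charge the violation against the bound $u_{t+1}$:
$$\psi^\sigma(\omega)=\Big[\pi^\sigma A_{t+1}(\omega\sigma)-\sum_l\alpha_l^\sigma G_l(\omega\sigma)-c_{t+1}(\omega\sigma)\Big]^+u_{t+1},$$
where the positive part is taken componentwise. The shared cut is
$$\begin{aligned}G(\omega)&=\sum_\sigma p^\sigma\pi^\sigma B_{t+1}(\omega\sigma),\\ g(\omega)&=\sum_\sigma p^\sigma\Big[\pi^\sigma b_{t+1}(\omega\sigma)-\psi^\sigma(\omega)+\sum_l\alpha_l^\sigma g_l(\omega\sigma)\Big].\end{aligned}\tag{14}$$
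The penalty vanishes at $\omega^*$ and wherever else the multipliers remain dual feasible. At those scenarios, (14) is the usual cut formula.

For a data array $X_s$, let $X_s^{\rm osc}$ be the entrywise maximum of $|X_s(\omega\sigma)-X_s(\omega'\sigma)|$ over $\omega,\omega',\sigma$. Assume (6) for all rows, and put
$$\Gamma_s=\big(M_sA_s^{\rm osc}+M_{s+1}B_{s+1}^{\rm osc}+c_s^{\rm osc}\big)u_s,\qquad\Lambda_t=\sum_{s>t}(M_s\beta_s+\Gamma_s),$$
where the term in $B_{T+1}$ is absent.

We now allow a term to be any pair $(f,w)$ with $\|f\|\le1$ and $|w|\le1$. Prefixing $\sigma$ replaces $f$ by $f(\cdot\,\sigma)$. Step 2 of Fig. 1 receives one more branch: with probability $\Gamma_{t+1}/\Lambda_t$, return $(\psi^\sigma/\Gamma_{t+1},-1)$.

**Theorem 7.** *Let all the data depend arbitrarily on the scenario.*

*(i) Every cut (14) is valid under every scenario.*

*(ii) Assume (6) for all rows. With the new $\Lambda_t$, $\Lambda=\Lambda_2$ and the extra branch, Theorem 4(i) holds for the intercepts (14).*

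**Proof.** For (i), use backward induction. Let $x$ be attainable under $\omega$, and let $x'$ be feasible at $\omega\sigma$ given $x$, so that $0\le x'\le u_{t+1}$. With all data evaluated at $\omega\sigma$,
$$\begin{aligned}cx'+Q_{t+1}(x',\omega\sigma)&\ge cx'+\sum_l\alpha_l^\sigma(G_lx'+g_l)+\pi^\sigma(b+Bx-Ax')\\&\ge\pi^\sigma(b+Bx)+\sum_l\alpha_l^\sigma g_l-\psi^\sigma(\omega).\end{aligned}$$
Minimize over $x'$ and average over $\sigma$.

For (ii), the gradient formula in (14) gives
$$|G_l(\omega\sigma)-G_l(\omega^*\sigma)|\le M_{t+2}B_{t+2}^{\rm osc}.$$
The bracket defining $\psi^\sigma$ is nonpositive at $\omega^*$, so $0\le\psi^\sigma\le\Gamma_{t+1}$. The new terms therefore have norm at most one.

The bracket in (7) acquires the summand $-\psi^\sigma(\omega)$, in both $\rho$ and $\tilde\rho$. The extra branch contributes exactly $-\sum_\sigma p^\sigma\psi^\sigma$ to the left side of (9), so (9) still holds. The difference $\tilde\rho-\rho$ has the same form as before. The proof of Theorem 4(i) now applies, with part (i) in place of Proposition 1. □

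Each cut stores its vectors $\pi^\sigma$, from which its gradient is recalled exactly. A penalty term is specified by a continuation, one vector $\pi^\sigma$, and the $\alpha^\sigma$-averages of the multiplier vectors of the next stage's cuts. It occupies $O(T+K\max_sm_s)$ numbers. Evaluating it requires the data at one scenario and its immediate descendents.

If $B_3$ is the only dependent array other than the RHS, then $\Gamma_s=0$ for $s\ge3$. This explains the exception found in [16, Section 6.2].

## 7. Lower bounds on the size of correction terms

We return to (1). The bounds all come from one program, which has a state variable for each probe.

**Lemma 8.** *For every process $b$ and stage $t$, there is an SLP-T satisfying (1) with the following properties. Its RHS consists of $b$ and constants. Its optimal multipliers on the rows of $b$ are bounded by one. For every $\chi\in\{-1,1\}^{\mathcal P_t}$, a cut with exact intercept*
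$$g_\chi=\sum_{a\in\mathcal P_t}P_a\chi_ab_a$$
*can be generated from optimal multipliers at attainable trial points.*

**Proof.** Let $Y$ exceed all the entries of $|b|$. Each stage has variables $v^+,v^-\ge0$ with unit costs. For $s\le t$, the constraints are $v^+-v^-=b_s$. Stage $t$ also chooses $y_t\in[-Y,Y]^{\mathcal P_t}$ at no cost. For $s>t$, the constraints are
$$y_s(a)=y_{s-1}(\sigma_sa)\quad(a\in\mathcal P_s),\qquad v_i^+-v_i^-=b_{s,i}+y_{s-1}(\sigma_s;i).$$
To obtain the form of Section 2, split each $y$ into two parts in $[0,Y]$ and add the bounds $v^\pm\le3Y$. These last bounds are never active at an optimum, so the unit costs bound the multipliers by one.

For $s\ge t$ and $\chi\in\{-1,1\}^{\mathcal P_s}$,
$$Q_s(y,\omega)=\sum_{a\in\mathcal P_s}P_a|b_a(\omega)+y(a)|\ \ge\ \sum_{a\in\mathcal P_s}P_a\chi_a\big(b_a(\omega)+y(a)\big),\tag{15}$$
with equality at $y=Y\chi$ for every $\omega$.

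Suppose that all the cuts (15) have been generated at stage $s+1$; nothing is required if $s=T-1$. Solve the descendents at $y=Y\chi$. In descendent $\sigma$, put all of $\alpha^\sigma$ on the cut with signs $(\chi_{\sigma a})_a$. Give row $i$ the multiplier $\chi_{(\sigma;i)}$, and give the row that copies $y(\sigma a)$ the multiplier $P_a\chi_{\sigma a}$.

These multipliers satisfy (2). Their dual objective equals the true optimal cost of the descendent, so they are optimal. Since $P_{\sigma a}=p^\sigma P_a$, formula (3) gives the right side of (15). □

The cut (15) is tight at $Y\chi$ under every scenario. Any valid cut that is at most $\varepsilon$ weaker at that point must therefore reproduce $g_\chi$ there to within $\varepsilon$, up to a constant, however it is derived.

To cover Theorem 4(i) as well as closed forms, we say that a *representation of size $q+N$* has the form
$$\hat g=g^{\rm ind}+D\varphi+\sum_{j=1}^Nw_jb_{a_j}.\tag{16}$$
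Here $\varphi:\Omega_t\to\mathbb R^q$ is common to all cuts, but the probes may vary with the cut. Formula (8) is of this form, because each $b_a^\circ$ is affine in $\varphi_t$.

We use two published results.

- *Garnaev and Gluskin* [13] (see also [10]). There is $c'>0$ such that, for $1\le p<n$, every subspace of $\mathbb R^n$ of codimension at most $p$ contains $\nu\ne0$ with
$$\|\nu\|_2\ge c'\min\{1,(\ln(en/p)/p)^{1/2}\}\,\|\nu\|_1 .$$
- *Hanson–Wright inequality* (a special case; see [22]). There is $c''>0$ such that, if $U$ is a symmetric $m\times m$ matrix with $0\preceq U\preceq I$ and $\chi$ is a uniform sign vector, then
$$P\{\chi^TU\chi<\operatorname{tr}U-m/4\}\le2e^{-c''m}.$$

**Theorem 9.** *(i) For every process and stage $t$, there is a program in which every closed form of loss zero has size at least $r_t$.*

*(ii) There is $c>0$ with the following property. For $0<\varepsilon<c$ and $n\ge\varepsilon^{-8}$, there is a three-stage program with $|\Omega_2|=n$, $q_2=0$ and $\Lambda=1$ in which every closed form of loss $\varepsilon$ has size at least $c\,\varepsilon^{-2}\ln n$.*

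*(iii) For $d,k\ge1$, there is $c=c(d,k)>0$ with the following property. For $0<\varepsilon<c$, there is a four-stage program satisfying the hypotheses of Theorem 6, with $z_t=F_t(z_{t-1})+\eta_t$, $H=1$ and $|\Omega_4|\le\varepsilon^{-4}$, in which every representation (16) of the second stage intercepts with error at most $\varepsilon$ has*
$$q+N\ge c\,\varepsilon^{-2d/(d+2k)} .$$

**Proof.** We use the program of Lemma 8 throughout.

(i) Changing one sign shows that the functions $g_\chi$ span every $b_a$. The span of $1$ and the entries of $\varphi$ must therefore contain $W_t$.

(ii) Let $\Sigma_2=\{1,\dots,n\}$, let $\sigma_3$ be uniform on $\{-1,1\}^n$, and let the scalar $b_3(\omega\sigma)$ be coordinate $\omega$ of $\sigma$. With reference value zero for this row, $\Lambda=1$. Note also that $r_2=n-1$.

Let $\varphi$ have size $q$ and loss $\varepsilon$, and put $p=q+1$. If $\nu$ is orthogonal to $1$ and to the entries of $\varphi$, then $|\nu g_\chi|\le\varepsilon\|\nu\|_1$ for all $\chi$. Choosing $\chi_\sigma$ to be the sign of $\nu\sigma$ and using Khintchine's inequality, we obtain
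$$\|\nu\|_2/\sqrt2\le E|\nu\sigma_3|\le\varepsilon\|\nu\|_1 .$$
If $p\le\sqrt n$ and $\varepsilon<c'/\sqrt2$, the Garnaev–Gluskin bound gives $p\ge(c')^2\varepsilon^{-2}(\ln n)/4$. If $p>\sqrt n$, then $p>\varepsilon^{-2}n^{1/4}\ge\varepsilon^{-2}(\ln n)/4$. The claim follows for small $c$.

(iii) Let $n$ be an odd prime and put $m=n^d$. For $j\in\mathbb Z^d$, let $\xi(j)$ be the product of the Legendre symbols of $j_1,\dots,j_d$ modulo $n$. Fix a smooth function $\Psi$ supported in $(-\frac12,\frac12)^d$ with $\Psi(0)=1$, and put
$$F(z)=c_*n^{-k}\sum_{j\in\mathbb Z^d}\xi(j)\Psi(nz-j).$$
The summands have disjoint supports. Hence, for a small constant $c_*=c_*(d,k)\le1$, the function $F$ and its derivatives through order $k$ are bounded by one.

Let $i,j$ be independent and uniform on $\{0,\dots,n-1\}^d$, and set
$$z_2=i/n,\qquad z_3=z_2+j/n,\qquad z_4=(F(z_3),0,\dots,0).$$
Let $X$ be the $m\times m$ matrix with entries $\xi(i+j)$. The second stage probes are either affine functions of $z_2$ or columns of $c_*n^{-k}X$. Up to an affine function of $z_2$, the intercepts of Lemma 8 are therefore
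$$c_*n^{-k}X\chi/m,\qquad\chi\in\{-1,1\}^m .$$

The autocorrelation of the Legendre symbol is $n-1$ at shift zero and $-1$ at every other shift. Thus $XX^T$ is the $d$-fold Kronecker power of $nI-\mathbf 1\mathbf 1^T$. Equivalently, $XX^T/m$ is an orthogonal projection of rank $(n-1)^d$.

Suppose that $q+N\le\epsilon_0m$, where $\epsilon_0\le1/8$ is an absolute constant with $\epsilon_0\ln(e/\epsilon_0)\le c''/2$. For a set $J$ of at most $N$ columns of $X$, let $\Pi_J$ be the projection onto the orthogonal complement of these columns, of $1$, and of the entries of $z_2$ and $\varphi$. The matrix $U_J=X^T\Pi_JX/m$ satisfies $0\preceq U_J\preceq I$, and for large $n$,
$$\operatorname{tr}U_J\ge(n-1)^d-(q+N+d+1)\ge m/2 .$$
There are at most $(e/\epsilon_0)^{\epsilon_0m}\le e^{c''m/2}$ sets $J$. By the Hanson–Wright inequality, for large $n$ some $\chi$ satisfies $\chi^TU_J\chi\ge m/4$ for all $J$ at once.

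Take the set $J$ of columns used in the representation of this cut. Then $\Pi_J\hat g=0$, so
$$\varepsilon^2m\ge\|\Pi_Jg_\chi\|_2^2=c_*^2n^{-2k}\,\chi^TU_J\chi/m\ge c_*^2n^{-2k}/4 .$$
That is, $n^{k+d/2}\ge c_*/(2\varepsilon)$.

Now let $n$ be the largest prime that violates this inequality. It is large when $\varepsilon$ is small, and we conclude that $q+N>\epsilon_0n^d$. By Bertrand's postulate, $n\ge\frac12(c_*/2\varepsilon)^{2/(d+2k)}$, which gives the stated bound. Finally, $|\Omega_4|=n^{2d}\le\varepsilon^{-4}$. □

Part (i) matches Theorem 2, and part (ii) matches Corollary 5 up to an absolute constant. In part (iii) we have $\ell=O(\ln(1/\varepsilon\delta))$, so the bound matches Theorem 6 up to a logarithmic factor. It does so at four stages, the first horizon at which the additive model was observed to fail in [16].

## 8. Summary

Cut sharing has usually been tied to particular time series models. For RHS dependency, the size of the smallest exact closed form that serves all programs is the Hankel rank of the process. If the multipliers are bounded and a loss $\varepsilon$ is accepted, no condition on the dependency model is needed. A list of sampled terms, of length logarithmic in the number of scenarios, can be passed from stage to stage and yields cuts that are valid under all scenarios with high probability. With a penalty for dual infeasibility, the same recursion covers dependent costs and constraint matrices.

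For RHS dependency, the worst-case size of closed forms is determined up to a constant factor in the range of Theorem 9(ii), and the optimal exponent is determined for smooth lag-one models. We do not know whether the factor $T^2$ in the recursive scheme is necessary, and the method has not been tested computationally.
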